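\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Dreg}{D^{\mathrm{reg}}}
\newcommand{\Ea}{E_{\mathrm{ada}}}
\newcommand{\Ep}{E_{\mathrm{par}}}
\newcommand{\nn}[2]{\|#1\|_{[#2]}}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Generic advantage of adaptivity near the Stein rate for quantum channels on systems of dimension at least three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

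\begin{document}
\maketitle

\begin{abstract}
Adaptive and parallel strategies for discriminating two quantum channels have the same Stein rate, the regularized channel relative entropy. We study whether they also reach the same type-I error exponent when the type-II error decays at a slightly smaller rate. If the input and output dimensions satisfy $2\le d_A\le d_B$ and $d_B\ge3$, we show that for almost every channel pair the adaptive exponent is strictly larger, at all rates in an interval immediately below the Stein rate. In the other dimensions $d_A,d_B\ge2$, including qubit channels, we prove this for almost every pair in a nonempty open set. For all these pairs, at distance $\Delta$ below the Stein rate, the adaptive exponent is $\Delta^2/(2v)+O(\Delta^3)$ for some $v>0$, and the gap between the two exponents is $\omega(\Delta^3)$ and $O(\Delta^{5/2})$. The separation has the same origin as the generic nonadditivity of channel relative entropy: reaching the Stein rate calls for a superposition along a nonconstant curve of inputs. A parallel strategy must confine this superposition in advance, whereas an adaptive strategy can steer it by feedback.
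\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Channel discrimination asks how reliably one can decide, from $n$ uses, which of two known quantum channels $\N,\M:A\to B$ is being applied. A \emph{parallel} strategy prepares all inputs at once, possibly entangled with each other and with a reference. An \emph{adaptive} strategy may process earlier outputs before preparing later inputs. The type-I error $\alpha$ is the probability of rejecting $\N$ when it is applied, and the type-II error $\beta$ is the probability of accepting $\N$ when $\M$ is applied.

When $\alpha$ is only required to vanish, the two classes are equally powerful. For both, the best decay rate of $\beta$, called the Stein rate, is the regularized channel relative entropy~\cite{WW19,FFRS20},
\begin{align}
\Dreg(\N\|\M):=\lim_{n\to\infty}\frac1n\sup_{\psi}
D\bigl((\mathrm{id}\otimes\N^{\otimes n})(\psi)\big\|(\mathrm{id}\otimes\M^{\otimes n})(\psi)\bigr).
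\end{align}
They also have the same strong converse exponent~\cite{FF21}, which is now known to be positive at every larger rate~\cite{GJL26,SS26,WY26,ZW26}. Below the Stein rate both errors decay exponentially, and the tradeoff is described by the Hoeffding exponents
\begin{align}\label{eq:hoeffding}
E_{\mathsf S}(R):=\liminf_{n\to\infty}-\frac1n\ln\min\bigl\{\alpha:\ \beta\le e^{-nR}\bigr\},
\qquad \mathsf S\in\{\mathrm{par},\mathrm{ada}\},
\end{align}
where the minimum runs over the $n$-use strategies in the class $\mathsf S$. The agreement at and above the Stein rate suggests two questions.

\begin{tcolorbox}[colback=black!6,frame hidden,enhanced]
\begin{enumerate}[label=\textbf{(Q\arabic*)},leftmargin=*,itemsep=3pt,topsep=0pt]
\item \textbf{Typical pairs.} Does adaptivity improve the error exponent for a typical channel pair?
\item \textbf{High rates.} Can an advantage persist all the way up to the Stein rate?
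\end{enumerate}
\end{tcolorbox}

Earlier work settles the comparison for structured pairs. For states, the Hoeffding exponent is determined by the Petz R\'enyi divergences~\cite{Hay07,Nag06}. Adaptivity does not improve it for classical channels~\cite{Hay09} or for classical--quantum channels~\cite{SHW22}. In the other direction, Harrow, Hassidim, Leung, and Watrous~\cite{HHLW10} found channels that can be distinguished perfectly by two adaptive uses but by no number of parallel uses. Salek, Hayashi, and Winter~\cite{SHW22} showed that the parallel Chernoff exponent of this pair is finite, and a recent construction gives doubly exponential decay with feedback~\cite{DE26}. These separations come from specially designed pairs whose adaptive error vanishes or decays faster than any exponential. They do not address typical pairs.

Our starting point is the work of Xu and Fang~\cite{XF26}. They proved that channel relative entropy is strictly superadditive for almost every pair, so that no input on a fixed number of uses attains $\Dreg$. Their obstruction to additivity is the absence of nonzero Hermitian fixed points of the linear map
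\begin{align}\label{eq:L}
\mathcal L(H):=\Tr_B\bigl[J_\M^{-1}J_\N(H\otimes I_B)J_\M\bigr],
\end{align}
where $J_\N,J_\M$ are the Choi matrices. We show that the same obstruction separates adaptive from parallel strategies. We call a pair \emph{regular} if it satisfies this condition, has positive definite Choi matrices, and satisfies one further algebraic condition (Definition~\ref{def:regular}). Our results are as follows.

\begin{itemize}
\item \textbf{Generic separation.} Let $2\le d_A\le d_B$ and $d_B\ge3$. For almost every channel pair there is $R_0<\Dreg$ such that
\begin{align}\label{eq:separation}
\Ea(R)>\Ep(R)\qquad\text{for all }R_0<R<\Dreg
\end{align}
(Theorem~\ref{thm:generic}). This answers both questions affirmatively in these dimensions. For arbitrary $d_A,d_B\ge2$, the same holds for almost every pair in a nonempty open set.

\item \textbf{An optimal input curve.} To every regular pair we attach an analytic curve of full-rank input marginals, and a variance $v>0$ (Theorem~\ref{thm:curve}). The map $\mathcal L$ describes one step along the complexified curve, so the curve is not constant.

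\item \textbf{The adaptive exponent.} A regular pair is \emph{detectable} if displacement along the curve changes the output of $\N$ to first order (Definition~\ref{def:detectable}). For such pairs,
\begin{align}\label{eq:ada}
\Ea(\Dreg-\Delta)=\frac{\Delta^2}{2v}+O(\Delta^3)\qquad(\Delta\downarrow0)
\end{align}
(Theorems~\ref{thm:achievability} and~\ref{thm:converse}). The strategy uses one quantum clock register and classical feedback.

\item \textbf{The parallel loss.} For every regular pair,
\begin{align}\label{eq:par}
\frac{\Delta^2}{2v}-O(\Delta^{5/2})\le\Ep(\Dreg-\Delta)\le\frac{\Delta^2}{2v}-\omega(\Delta^3)
\end{align}
(Theorems~\ref{thm:achievability} and~\ref{thm:parallel}). Here $\omega(\Delta^3)/\Delta^3\to+\infty$. The upper bound covers arbitrary entangled inputs.
\end{itemize}

The two bounds in \eqref{eq:par} reflect a tension. The strategies we construct superpose inputs along the optimal curve, but only points near the origin of the curve give the full rate. An exponentially small type-I error forces any parallel input to have exponentially small weight on other marginals, and by an uncertainty principle this confinement lowers the rate. An adaptive strategy can instead read its displacement from the outputs and correct it.

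Several tools come from earlier work. Complex interpolation~\cite{Cal64} was applied to sandwiched R\'enyi divergences by Beigi~\cite{Bei13}, and our extremal functions follow the pattern of Lempert's extremal discs~\cite{Lem81}. Splitting a vector along the spectrum of a pulled-back test comes from~\cite{SS26}, and our clock without feedback is related to the spectral windows of~\cite{SS26,XF26}. The feedback rule is a stochastic approximation in the sense of~\cite{RM51}.

\paragraph{Organization.} Section~\ref{sec:prelim} introduces the notation and the interpolation norms. Section~\ref{sec:curve} constructs the input curve, and Section~\ref{sec:clock} turns it into discrimination strategies. Sections~\ref{sec:converse} and~\ref{sec:parallel} prove the adaptive and parallel converse bounds. Section~\ref{sec:generic} proves the generic separation. Appendix~\ref{app:stability} contains the norm estimates used in the converse bounds.

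\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Logarithms are natural. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. An operator $H$ on $A$ is identified with $H\otimes I_B$. Choi matrices are unnormalized, and we assume $J_\N,J_\M>0$ from now on. Unless stated otherwise, $C$, $c$, and the constants in $O(\cdot)$ are positive, depend only on the channel pair, and may change from line to line.

\paragraph{Strategies.} By purification, a strategy consists of a pure initial state $\psi$, unitaries between the channel uses, and a final effect $0\le\Lambda\le I$ that accepts $\N$. Parallel strategies have no intermediate unitaries. Infinite-dimensional memories may be used, since every strategy has a finite-dimensional realization with the same statistics~\cite{CDP09}. The Stein lemma of~\cite{WW19,FFRS20} says that, in either class, $\alpha\to0$ is compatible with $\beta\le e^{-nR}$ if $R<\Dreg$ and incompatible if $R>\Dreg$. All our bounds remain valid with $\limsup$ in place of $\liminf$ in \eqref{eq:hoeffding}.

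\paragraph{Amplitudes.} Put $q:=d_Ad_B$ and let $E$ be a $q$-dimensional environment. A $q\times q$ matrix $G$, with rows indexed by $A\otimes B$ and columns by $E$, defines $\widehat G:A\to B\otimes E$ through $\langle b,e|\widehat G|a\rangle=G_{ab,e}$. Then
\begin{align}\label{eq:hat}
\widehat G_1^\dagger\widehat G_2=(\Tr_BG_2G_1^\dagger)^{\mathsf T},\qquad
\widehat{HG}=\widehat G H^{\mathsf T}\quad(H\text{ acting on }A).
\end{align}
With $V:=J_\N^{1/2}$, the operator $\widehat V$ is a Stinespring isometry of $\N$.

\paragraph{Interpolation norms.} For a real number $D$, to be fixed below, put $\Sigma:=e^DJ_\M$ and
\begin{align}
\nn G0:=\|\widehat G\|=\max_\tau\|\tau^{1/2}G\|_2,\qquad \nn G{1/2}:=\|\Sigma^{-1/2}G\|,
\end{align}
where $\tau$ ranges over states on $A$. Under the pairing $\Tr XG$, the two dual unit balls consist of the matrices
\begin{align}\label{eq:dual-balls}
\xi^\dagger\tau^{1/2}\qquad\text{and}\qquad\rho^{1/2}\xi^\dagger\Sigma^{-1/2},
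\end{align}
respectively, where $\|\xi\|_2\le1$ and $\tau,\rho$ are states on $A,E$. The first set is convex because a mixture $\sum_ip_i\xi_i^\dagger\tau_i^{1/2}$ has the same form with $\tau=\sum_ip_i\tau_i$.

Let $\mathbb S:=\{0<\Re z<1/2\}$. A bounded holomorphic matrix function on $\mathbb S$ is \emph{admissible} if its boundary values lie almost everywhere in the unit ball of $\nn\cdot0$ on the left line and of $\nn\cdot{1/2}$ on the right line. It is \emph{dual admissible} if they lie in the respective dual balls. Both classes are compact under locally uniform convergence. For $0<\theta<1/2$, let $\nn\cdot\theta$ be the norm whose unit ball consists of the values at $\theta$ of admissible functions. Calder\'on's duality theorem~\cite{Cal64}, \cite[Section~4.5]{BL76} gives
\begin{align}\label{eq:duality}
\nn G\theta=\max\{\Re\Tr X(\theta)G:\ X\text{ dual admissible}\}.
\end{align}
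By translation, the evaluation point may be any $z$ with $\Re z=\theta$.

By \eqref{eq:duality} and the three-lines theorem, $\theta\mapsto\ln\nn G\theta$ is convex. The endpoint norms are equivalent, so this function stays within $C\theta$ of its value at zero. It is therefore Lipschitz on $[0,1/4]$, uniformly in $G\ne0$. Increasing $D$ by $d$ multiplies $\nn\cdot\theta$ by $e^{-\theta d}$. Since $\nn V0=1$, we can and do fix $D$ by the requirement
\begin{align}\label{eq:D}
\ln\nn V\theta=o(\theta)\qquad(\theta\downarrow0).
\end{align}
Theorem~\ref{thm:achievability} will identify $D$ with $\Dreg$ for regular pairs.

For $T>0$ on $R\otimes B$, where $R$ is any reference, call $P:=e^D(\mathrm{id}_R\otimes\M^*)(T)$ the \emph{pull-back} of $T$.

\begin{lemma}[Chain inequality]\label{lem:chain}
For every $\xi\in R\otimes A$ and $0\le\theta\le1/2$, we have $\|T^\theta\widehat G\xi\|\le\nn G\theta\|P^\theta\xi\|$.
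\end{lemma}

\begin{proof}
Let $G(\cdot)$ be admissible. On the left line, $T^z\widehat G(z)P^{-z}$ is a contraction. On the right line, $\widehat G(z)=e^{D/2}(I_B\otimes Y)\widehat W$ with $W=J_\M^{1/2}$ and a contraction $Y$ on $E$, and $e^{D/2}T^{1/2}\widehat WP^{-1/2}$ is an isometry. The maximum principle gives the claim.
\end{proof}

The lemma can be iterated over several uses and intermediate unitaries, with earlier environments included in $R$. We also use $\|P^\theta\psi\|\le\langle\psi|P|\psi\rangle^\theta$ for unit vectors. For example, every parallel strategy obeys $1-\alpha\le\|\Lambda^\theta\widehat V^{\otimes n}\psi\|\le\nn V\theta^n(e^{nD}\beta)^\theta$. With \eqref{eq:D}, this shows
\begin{align}\label{eq:Dreg-le-D}
\Dreg\le D.
\end{align}

\section{The optimal input curve}\label{sec:curve}

In this section, we construct the analytic object on which both the strategies and the converse bounds are based.

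\begin{definition}[Regular pairs]\label{def:regular}
A channel pair is \emph{regular} if the following conditions hold.
\begin{enumerate}[label=(A\arabic*),itemsep=1pt]
\item\label{A1} $J_\N,J_\M>0$.
\item\label{A2} There are no nonzero proper subspaces $\mathcal S,\mathcal S'\subset A$ with $J_\M^{-1}J_\N(\mathcal S\otimes B)=\mathcal S'\otimes B$.
\item\label{A3} The map $\mathcal L$ in \eqref{eq:L} has no nonzero Hermitian fixed point.
\end{enumerate}
\end{definition}

Conditions \ref{A1} and \ref{A3} are (G1) and (G3) of~\cite{XF26}, and \ref{A2} is a variant of their irreducibility condition. All three are open conditions.

\begin{theorem}[Optimal input curve]\label{thm:curve}
For every regular pair there are a state $\rho>0$ on $E$ and a matrix function $F$ such that $F$ and $F^{-1}$ are bounded and holomorphic on an open strip containing $\overline{\mathbb S}$. With
\begin{align}
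X:=\rho F^{-1},\qquad\Omega:=\rho^{1/2}F^{-1},\qquad\tau:=\Tr_BFX,\qquad L:=F'(0),
\end{align}
they have the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt]
\item On the left line, $\Tr_BFF^\dagger=I$, $\Omega^\dagger\Omega=\tau\otimes I_B$, and $\tau$ is a full-rank state. On the right line, $FF^\dagger=\Sigma$.
\item $F(0)=V$ and $\Tr_BLV^\dagger=0$.
\item If $\rho'$ is Hermitian and $(F^{-1})^\dagger\rho'F^{-1}$ acts trivially on $B$ along the left line, then $\rho'\in\mathbb R\rho$.
\item The function $\tau$ is not constant, and $v:=\|\Omega(0)L\|_2^2>0$.
\end{enumerate}
\end{theorem}

We obtain $F$ and $X$ as limits of optimizers in \eqref{eq:duality}. The main step is to show that their product has full rank (Lemma~\ref{lem:rank}). Analytic continuation then follows by reflection.

\subsection{Full rank}

\begin{lemma}\label{lem:rank}
Assume \ref{A1} and \ref{A2}. Let $F,X$ be bounded and holomorphic on $\mathbb S$, with $F(x)\to V$ as $x\downarrow0$. Suppose that $XF$ is a constant state $\rho$ and that, almost everywhere,
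\begin{align}\label{eq:extremal}
X=F^\dagger\tau_t\ \text{ at }z=it,\qquad X\Sigma=\rho F^\dagger\ \text{ on the right line},
\end{align}
where each $\tau_t$ acts on $A$. Then $\rho>0$.
\end{lemma}

\begin{proof}
Since $\det F\not\equiv0$, the matrix $F$ is invertible almost everywhere on the boundary. Put $\Pi:=FX$, which equals $F\rho F^{-1}$ wherever $F$ is invertible. On the right line, $\Pi\Sigma=F\rho F^\dagger$ is Hermitian. By Schwarz reflection, $\Pi$ extends holomorphically to $0<\Re z<1$, with
\begin{align}\label{eq:reflection}
\Pi(1-\bar z)=\Sigma\,\Pi(z)^\dagger\Sigma^{-1}.
\end{align}
Let $p$ be a polynomial with $p(0)=1$ that vanishes at the nonzero eigenvalues of $\rho$. Whenever $\Pi$ is similar to $\rho$, the range of $p(\Pi)$ is $\ker\Pi$. On the left line, $\Pi=FF^\dagger\tau_t$ has kernel $\ker\tau_t\otimes B$. Hence $\Pi(I_A\otimes Y)p(\Pi)=0$ there for every operator $Y$ on $B$. By boundary uniqueness, this identity holds throughout $0<\Re z<1$.

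Let $z$ tend to $0$ and to $1$ along the real axis. The limits of $\Pi$ are $V\rho V^{-1}$ and $\Sigma V^{-1}\rho V\Sigma^{-1}$. Their kernels $V\ker\rho$ and $\Sigma V^{-1}\ker\rho$ are therefore invariant under all $I_A\otimes Y$, so they have the forms $\mathcal K\otimes B$ and $\mathcal K'\otimes B$. Thus $J_\M J_\N^{-1}(\mathcal K\otimes B)=\mathcal K'\otimes B$. Taking orthogonal complements gives $J_\M^{-1}J_\N(\mathcal K^\perp\otimes B)=\mathcal K'^\perp\otimes B$. As $\rho\ne0$, condition \ref{A2} forces $\mathcal K=0$.
\end{proof}

\subsection{Construction of the curve}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
\emph{Limit of optimizers.} For each $\theta$, choose an admissible $F_\theta$ with $F_\theta(\theta)=V/\nn V\theta$ and a dual admissible $X_\theta$ with $\Tr X_\theta(\theta)F_\theta(\theta)=1$. The maximum principle gives $\Tr X_\theta F_\theta\equiv1$. Let $F,X$ be subsequential limits as $\theta\downarrow0$.

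Let $\phi_\theta(z)$ be either $\Tr X_\theta(z)V$ or $\langle\widehat V\psi,\widehat F_\theta(z)\psi\rangle$ for a unit vector $\psi\in A$, and let $\phi$ be its limit. The function $h_\theta:=1-\Re(e^{-Cz}\phi_\theta)$ is harmonic and nonnegative for a suitable $C$, and \eqref{eq:D} gives $h_\theta(\theta)=C\theta+o(\theta)$. Harnack's inequality in the disc $|z-1/4|<1/4$ gives
$h_\theta(x)\le\frac{x(1-2\theta)}{\theta(1-2x)}h_\theta(\theta)$ for $\theta<x\le1/4$. In the limit,
\begin{align}\label{eq:julia}
\Re\phi(x)\ge1-O(x^2).
\end{align}
Since $\|\widehat F(x)\|\le e^{Cx}$, it follows that $F(x)\to V$.

\emph{Boundary equations.} Insert \eqref{eq:dual-balls} into $\Tr XF=1$. On the left line, equality in Cauchy--Schwarz gives $X=F^\dagger\tau_t$ for a state $\tau_t$ with $\Tr\tau_tFF^\dagger=1$. On the right line, $X\Sigma^{1/2}$ has trace norm at most one and $\Sigma^{-1/2}F$ is a contraction. A singular value decomposition of $X\Sigma^{1/2}$ then gives $XF\ge0$ and $X\Sigma=(XF)F^\dagger$. The bounded holomorphic function $XF$ is Hermitian on the whole boundary, so it is a constant state $\rho$. Lemma~\ref{lem:rank} gives $\rho>0$.

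Consequently $F^{-1}=\rho^{-1}X$ is bounded, and $\tau_t=\Omega^\dagger\Omega\ge cI$. As $\Tr_BFF^\dagger\le I$ and $\Tr\tau_tFF^\dagger=1$, we get $\Tr_BFF^\dagger=I$, and hence $\tau(it)=\tau_t$. On the right line, \eqref{eq:extremal} becomes $FF^\dagger=\Sigma$.

\emph{Continuation.} The function $\tau$ is Hermitian on the left line, so it extends by reflection to a bounded function on $|\Re z|<1/2$. It has a bounded inverse near the imaginary axis. The formulas
\begin{align}
F(z)=\tau(z)^{-1}\bigl(F(-\bar z)^{-1}\bigr)^\dagger\rho,\qquad F(z)=\Sigma\bigl(F(1-\bar z)^{-1}\bigr)^\dagger
\end{align}
continue $F$ across the left and right lines, respectively. This proves (i).

\emph{Part (ii).} Differentiating $\Tr_BFF^\dagger=I$ along the left line shows that $\Xi:=\Tr_BLV^\dagger$ is Hermitian. By \eqref{eq:julia}, $\Xi\ge0$ and $\Re\Tr X'(0)V\ge0$. But $\Tr X'(0)V=-\Tr X(0)L=-\Tr\tau(0)\Xi$. Since $\tau(0)>0$, we obtain $\Xi=0$.

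\emph{Part (iii).} As in the uniqueness proof of~\cite[Theorem~6.3]{XF26}, we move to the boundary of the state space. If $\rho'\notin\mathbb R\rho$, the real span of $\rho$ and $\rho'$ contains a singular state $\rho''$. Then $F$ and $\rho''F^{-1}$ satisfy the hypotheses of Lemma~\ref{lem:rank}, a contradiction.

\emph{Part (iv).} We have $\Pi(0)=J_\N\tau(0)$, so \eqref{eq:reflection} yields
\begin{align}
\lim_{x\uparrow1}\tau(x)^\dagger=\mathcal L(\tau(0)).
\end{align}
A constant $\tau$ would contradict \ref{A3}. Condition \ref{A3} also implies $\N\ne\M$, so $D>0$ by \eqref{eq:Dreg-le-D}. The function $e^{Dz}\Omega(z)J_\M^{1/2}$ has Hilbert--Schmidt norm one on both lines. If $v=0$, then $L=0$ and $\Omega'(0)=0$, and its squared norm has derivative $2D>0$ along the real axis at zero. This violates the maximum principle.
\end{proof}

\subsection{Norm estimates near the curve}

We fix $F$ and $\rho$ from now on. By Theorem~\ref{thm:curve}(iv), we can also fix a Hermitian operator $O$ on $A$ such that
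\begin{align}\label{eq:b}
b(z):=\Tr O\tau(z)\quad\text{satisfies}\quad b(0)=0,\quad b\not\equiv0.
\end{align}
The function $b$ is real on the imaginary axis. Interpolating the endpoint bounds for multiplication by $e^{\lambda O}$ gives, for $\lambda\in\mathbb C$ and $y\in\mathbb R$,
\begin{align}\label{eq:crude}
\nn{e^{\lambda O}G}x\le e^{C_0|\lambda|}\nn Gx,\qquad
\nn{e^{iyO}G}x\le e^{C_0x|y|}\nn Gx.
\end{align}
We take $C_0\ge1$ large enough that also $|b'|\le C_0$ on $\overline{\mathbb S}$. Finally, put $G_s:=V+sL$. By Theorem~\ref{thm:curve}(ii) and \eqref{eq:hat},
\begin{align}\label{eq:right-inverse}
\widehat V^\dagger\widehat G_s=I,\qquad\nn{G_s}0=1+O(s^2).
\end{align}

\begin{proposition}[Norm estimates]\label{prop:norms}
For a regular pair there is $\theta_0\in(0,1/4)$ such that the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt]
\item For $0<\theta\le\theta_0$ and $0\le s\le4\theta$,
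\begin{align}\label{eq:quadratic}
\ln\nn{G_s}\theta\le v\bigl(\theta^2-2s\theta+s^2/2\bigr)+C\theta^3.
\end{align}
Admissible functions $G$ with $G(\theta)=G_s/\nn{G_s}\theta$ converge to $F$ locally uniformly on $\mathbb S$ as $\theta\downarrow0$, uniformly in $s$ and in the choice of $G$.
\item For $0<\theta\le\theta_0$ and $\lambda\in\mathbb C$, we have $\ln\nn{e^{\lambda O}V}\theta\le C_1(\theta^2+|\lambda|^2/\theta)$.
\item For every compact $\mathcal K\subset\mathbb S$ there is $C_{\mathcal K}$ such that, for all admissible $G$, $z\in\mathcal K$, and $\lambda\in\mathbb C$,
\begin{align}
\ln\nn{e^{\lambda O}G(z)}{\Re z}\le\Re\bigl(\lambda b(z)\bigr)+C_{\mathcal K}|\lambda|\bigl(\|G(z)-F(z)\|+|\lambda|\bigr).
\end{align}
\end{enumerate}
\end{proposition}

The proof is a stability argument based on Theorem~\ref{thm:curve}(iii) and is given in Appendix~\ref{app:stability}.

\section{Achievability with a quantum clock}\label{sec:clock}

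In this section, we use a continuous register, the clock, to superpose inputs along the curve. Feedback is useful when the outputs carry information about the position of the clock.

\begin{definition}[Detectable pairs]\label{def:detectable}
A regular pair is \emph{detectable} if the state $\varrho(t):=\Omega(it)J_\N\Omega(it)^\dagger$ has $\varrho'(0)\ne0$. Since $\Omega'(0)V=-\Omega(0)L$, this is equivalent to $LV^\dagger$ not being Hermitian.
\end{definition}

\begin{theorem}[Achievable exponents]\label{thm:achievability}
For every regular pair, $D=\Dreg$ and
\begin{align}
\Ep(D-\Delta)\ge\frac{\Delta^2}{2v}-O(\Delta^{5/2}).
\end{align}
If the pair is also detectable, then $\Ea(D-\Delta)\ge\Delta^2/(2v)-O(\Delta^3)$.
\end{theorem}

Both strategies end by measuring the variable conjugate to the clock. Its exponential moments are obtained by moving the clock position off the real axis. This reduces the type-I error to a classical control problem, which is solved in Lemma~\ref{lem:weights}.

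\subsection{The strategy and its feedback rule}

The clock is $L^2(\mathbb R)$, with position $t$. Use $j$ has a classical offset $c_j$. Controlled on $u=t-c_j$, the strategy prepares the input $(\tau(iu)^{1/2}\otimes I)\sum_a|aa\rangle$ and sends its second half through the channel. It then applies the unitary $\Omega(iu)\tau(iu)^{-1/2}$ to the reference and output, and measures an observable $S=\sum_oo\,S_o$ on them. If the channel has Choi matrix $J$, outcome $o$ leaves these systems and the environment in the vector with coefficient matrix $S_o\Omega(iu)J^{1/2}$.

Given a small $\theta>0$, we use two versions, each with a window width $\ell$.
\begin{itemize}[itemsep=1pt]
\item \emph{Without feedback}, take $S=0$, $c_j=0$, and $\ell=\sqrt\theta$. This is a parallel strategy.
\item \emph{With feedback}, assume detectability and choose $S$ with $\Tr S\varrho(0)=0$ and $\Tr S\varrho'(0)=1$. Let $\ell$ be a small constant. Put $c_1=0$, and let $c_{j+1}$ be the point of $[-\ell,\ell]$ nearest to $c_j+\theta^2o_j$, where $o_j$ is the $j$th outcome.
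\end{itemize}
Define
\begin{align}
w_o(z):=\|S_o\Omega(z)V\|_2^2,\qquad
W_n(t):=\sum_{o_1,\dots,o_n}\prod_{j=1}^nw_{o_j}\bigl(-\theta+i(t-c_j)\bigr).
\end{align}

\begin{lemma}[Effect of feedback]\label{lem:weights}
For small $\theta$, the bound
\begin{align}\label{eq:weights}
W_n(t)\le\exp\bigl[n(2v\theta^2+C\theta^3+C\theta t^2)\bigr]
\end{align}
holds for all $t$ without feedback, and for $|t|>\ell$ with feedback. With feedback and $|t|\le\ell$, we have $W_n(t)\le\exp[n(2v\theta^2+C\theta^3)+C/\theta]$.
\end{lemma}

\begin{proof}
Put $w:=\sum_ow_o=\|\Omega V\|_2^2$ and write $z=x+iu$. Then $w(iu)=1$. For each real $u$, the function $z\mapsto\Omega(z+iu)F(z)$ has Hilbert--Schmidt norm one on both lines, so its squared norm has nonpositive $x$-derivative at zero. Since $\Tr_BLV^\dagger=0$, this derivative equals $\partial_xw(iu)$. It vanishes for $u=0$, because $\Omega F$ is constant. Hence $\partial_xw(iu)=O(u^2)$. Moreover, $\partial_x^2w(0)$ equals the Laplacian of $w$ at zero, which is $4\|\Omega'(0)V\|_2^2=4v$. Taylor's theorem and $\theta^2|u|\le\theta u^2+\theta^3$ give
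\begin{align}\label{eq:w}
w(-\theta+iu)\le1+2v\theta^2+C\theta^3+C\theta u^2\qquad(u\in\mathbb R).
\end{align}
In the cases covered by \eqref{eq:weights} we have $|t-c_j|\le2|t|$. Summing over the outcomes from last to first proves that bound.

Now use feedback and let $|t|\le\ell$. Then $u=t-c_j$ satisfies $|u|\le2\ell$ and $|t-c_{j+1}|\le|u-\theta^2o_j|$. The choice of $S$ gives $\sum_oo\,w_o(-\theta+iu)=u+O(u^2+\theta)$. For fixed $\gamma>0$ and small $\theta$, expanding the exponential therefore yields
\begin{align}
&\sum_ow_o(-\theta+iu)\exp\Bigl\{\frac\gamma\theta\bigl[(u-\theta^2o)^2-u^2\bigr]\Bigr\}\notag\\
&\qquad\le1+2v\theta^2+\bigl(C-2\gamma+C\gamma\ell+C\gamma^2\theta\bigr)\theta u^2+C\gamma\theta^2|u|+O_\gamma(\theta^3).
\end{align}
Choose $\ell$ small, then $\gamma$ large, and then $\theta$ small, so that the coefficient of $\theta u^2$ is at most $-1$. The right-hand side is then at most $1+2v\theta^2+O(\theta^3)$. Iterating this inequality with the weight $\exp[\gamma(t-c_j)^2/\theta]$, which is always at least one and initially at most $e^{\gamma\ell^2/\theta}$, proves the last claim.
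\end{proof}

\subsection{Proof of the achievability bounds}

\begin{proof}[Proof of Theorem~\ref{thm:achievability}]
Put $\theta=\Delta/(2v)$ and $k=\lceil Kn\theta^2\rceil$, where $K$ is a large constant. Prepare the clock with wave function proportional to $g(it)$, where
\begin{align}
g(z):=\Bigl(\frac{\sinh(z/\ell)}{z/\ell}\Bigr)^k.
\end{align}
This is the Laplace transform of a probability density on $[-k/\ell,k/\ell]$, and $\|g\|^2:=\int|g(it)|^2dt=e^{o(n)}$. At clock position $t$, the final amplitude, with the outcomes recorded, is $\Psi(it)$, where
\begin{align}
\Psi(z):=\frac{g(z)}{\|g\|}\bigoplus_{o_1,\dots,o_n}\bigotimes_{j=1}^nS_{o_j}\Omega(z-ic_j)J^{1/2}.
\end{align}
Measure the Fourier variable $y$ of the clock, with sign chosen so that $\Psi(it)$ is a superposition of the waves $e^{ity}$. Accept $\N$ if $y\ge-n\Delta+k/\ell$. By Plancherel's theorem and a contour shift, the expectation of $e^{2xy}$ equals $\int\|\Psi(x+it)\|^2dt$.

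\emph{Type-II error.} On the right line, $\|\Omega J_\M^{1/2}\|_2^2=e^{-D}$. Under $\M$, the expectation of $e^y$ is thus at most $e^{k/\ell-nD}$. Markov's inequality gives $\beta\le e^{-n(D-\Delta)}$.

\emph{Type-I error.} We first remove distant clock positions with the entire function
\begin{align}
\chi(z):=\sqrt{\sigma/\pi}\int_{-\ell/2}^{\ell/2}e^{\sigma(z-iu)^2}du,\qquad\sigma:=Kn\theta.
\end{align}
On the imaginary axis $0\le\chi\le1$, and $1-\chi(it)\le e^{-\sigma\ell^2/16}$ for $|t|\le\ell/4$. The weight of the clock on $|t|>\ell/4$ is at most $e^{-ck+o(n)}$. Since $\ell^2\ge\theta$, the vector $(1-\chi)\Psi$ has norm at most $e^{-cKn\theta^2+o(n)}$. Markov's inequality for $\chi\Psi$ gives
\begin{align}\label{eq:type-one}
\sqrt\alpha\le e^{-cKn\theta^2+o(n)}+e^{\theta(-n\Delta+k/\ell)+o(n)}
\Bigl(\int|(\chi g)(-\theta+it)|^2\,W_n(t)\,dt\Bigr)^{1/2}.
\end{align}
We have $|\chi(-\theta+it)|\le e^{\sigma\theta^2}\chi(it)$, and $\chi(it)\le e^{-\sigma t^2/4}$ for $|t|>\ell$. Also $|g(-\theta+it)|\le g(\theta)\le e^{Ck\theta^2/\ell^2}$. For $|t|\le\ell$, the stronger bound $|g(-\theta+it)|\le e^{k(C\theta^2-t^2/6)/\ell^2}$ holds, because $\ln|g|$ is smooth there and even in $\Re z$.

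For large $K$, the decay of $\chi$ absorbs the factor $e^{Cn\theta t^2}$ in \eqref{eq:weights} when $|t|>\ell$. When $|t|\le\ell$, this factor is absent with feedback. Without feedback it is absorbed by the decay of $g$, since $k/\ell^2\ge Kn\theta$. The integral in \eqref{eq:type-one} is therefore at most $\exp[n(2v\theta^2+O(\theta^3))+o(n)]$. Taking $K$ large enough that the first term of \eqref{eq:type-one} is negligible, we obtain the exponent
\begin{align}
2\theta\Delta-2v\theta^2-O(\theta^3/\ell)=\frac{\Delta^2}{2v}-O(\Delta^3/\ell).
\end{align}
The two choices of $\ell$ give the two bounds. In particular, every rate below $D$ is achievable with vanishing type-I error, so $D\le\Dreg$. Together with \eqref{eq:Dreg-le-D}, this gives $D=\Dreg$.
\end{proof}

\section{A converse for adaptive strategies}\label{sec:converse}

We next show that the feedback strategy is optimal up to $O(\Delta^3)$. The main lemma of this section is also used for the parallel converse.

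\begin{theorem}[Adaptive converse]\label{thm:converse}
For every regular pair, $\Ea(D-\Delta)\le\Delta^2/(2v)+O(\Delta^3)$.
\end{theorem}

The proof constructs a vector that has overlap one with the purified output under $\N$, has controlled norm, and is almost entirely rejected by the test. It is obtained by replacing $\widehat V$ with the operators $\widehat G_s$, where $s$ is updated along the circuit.

Put $h(\theta):=v\theta^2-C\theta^3$, with $C$ from \eqref{eq:quadratic}, and decrease $\theta_0$ so that $h''\ge v$ on $[0,\theta_0]$. All maxima over $\theta$ below are over $[0,\theta_0]$. By \eqref{eq:quadratic} and the Lipschitz property of the norms,
\begin{align}\label{eq:tilt}
\ln\nn{G_{2\vartheta}}\theta\le-h(\theta)+C|\theta-\vartheta|\qquad(0\le\theta,\vartheta\le\theta_0).
\end{align}

\begin{lemma}[Lifting a vector through a circuit]\label{lem:lift}
Consider $n$ channel uses interleaved with unitaries, and let $\mathbf V$ be the isometry obtained by inserting $\widehat V$ at every use. Let $T>0$ act on the output, excluding the environments, and let $P$ be its pull-back through the circuit. For every input vector $\xi$ there is a vector $\xi'$ with $\mathbf V^\dagger\xi'=\xi$ and
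\begin{align}
\max_\theta\|T^\theta\xi'\|\le e^{o(n)}\max_\theta e^{-nh(\theta)}\|P^\theta\xi\|.
\end{align}
The term $o(n)$ does not depend on the circuit, $T$, or $\xi$.
\end{lemma}

\begin{proof}
For $0\le r\le n$, put $\phi_r(y):=\max_\theta[\theta y-rh(\theta)]$ and $N_r(\xi,P):=\|e^{\phi_r(\ln P)}\xi\|$. Fix a grid of $O(n)$ points in $[0,\theta_0]$, with mesh at most $1/n$ and containing both endpoints. Restricting the maximum to this grid changes $\phi_r$ by $O(1)$. Hence
\begin{align}\label{eq:Nr}
\max_\theta e^{-rh(\theta)}\|P^\theta\xi\|\le N_r(\xi,P)\le Cn\max_\theta e^{-rh(\theta)}\|P^\theta\xi\|.
\end{align}

Suppose that $r\ge1$ uses remain, and treat the next $k=\lceil\sqrt r\rceil$ as one block. Let $P_0$ and $P_1$ be the pull-backs of $T$ to the start and end of the block, and let $\eta$ be the current vector. Assign each eigenvalue $y$ of $\ln P_0$ to a grid point nearest to the maximizer defining $\phi_r(y)$. This splits $\eta$ into spectral components $\eta_\vartheta$. Since $h''\ge v$,
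\begin{align}
e^{-rh(\theta)}\|P_0^\theta\eta_\vartheta\|\le Ce^{-rv(\theta-\vartheta)^2/4}N_r(\eta,P_0).
\end{align}
Let $\eta'_\vartheta$ result from running the block on $\eta_\vartheta$ with $\widehat G_{2\vartheta}$ at each use, and put $\eta'=\sum_\vartheta\eta'_\vartheta$. By \eqref{eq:right-inverse}, the adjoint of the block isometry maps $\eta'$ to $\eta$. Lemma~\ref{lem:chain} and \eqref{eq:tilt} give
\begin{align}
e^{-(r-k)h(\theta)}\|P_1^\theta\eta'_\vartheta\|
\le Ce^{Ck|\theta-\vartheta|-rv(\theta-\vartheta)^2/4}N_r(\eta,P_0)\le CN_r(\eta,P_0).
\end{align}
Summing over $\vartheta$ and using \eqref{eq:Nr} yields $N_{r-k}(\eta',P_1)\le Cn^2N_r(\eta,P_0)$. There are $O(\sqrt n)$ blocks, so the total loss is $e^{O(\sqrt n\ln n)}$. Applying \eqref{eq:Nr} with $r=n$ and $r=0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Suppose that, for infinitely many $n$, some strategy has
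\begin{align}\label{eq:errors}
\alpha\le e^{-nE},\qquad\beta\le e^{-n(D-\Delta)},\qquad\text{where }0<E\le\Delta^2/v.
\end{align}
The upper restriction on $E$ is harmless, since $E$ may be decreased. Put
\begin{align}\label{eq:test}
T:=e^{nE/(2\theta_0)}\bigl(\Lambda+e^{-nD}I\bigr),\qquad\Delta':=\Delta+\frac E{2\theta_0}=\Delta+O(\Delta^2).
\end{align}
The pull-back satisfies $\langle\psi|P|\psi\rangle\le2e^{n\Delta'}$. For any $\xi'$ with $\mathbf V^\dagger\xi'=\psi$, inserting $I=(I-\Lambda)+\Lambda$ gives
\begin{align}\label{eq:overlap}
1=\langle\mathbf V\psi,\xi'\rangle\le\sqrt\alpha\,\|\xi'\|+\|\Lambda\xi'\|\le2e^{-nE/2}\max_\theta\|T^\theta\xi'\|.
\end{align}
Lemma~\ref{lem:lift} with $\xi=\psi$ now yields $E/2\le\max_\theta[\theta\Delta'-h(\theta)]=\Delta^2/(4v)+O(\Delta^3)$.
\end{proof}

\section{A strict loss for parallel strategies}\label{sec:parallel}

In this section, we show that parallel strategies miss the preceding bound by more than any constant multiple of $\Delta^3$. This is where the nonconstancy of the input curve, and hence condition \ref{A3}, limits their performance.

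\begin{theorem}[Parallel converse]\label{thm:parallel}
For every regular pair,
\begin{align}
\lim_{\Delta\downarrow0}\frac1{\Delta^3}\Bigl[\frac{\Delta^2}{2v}-\Ep(D-\Delta)\Bigr]=+\infty.
\end{align}
\end{theorem}

In a parallel strategy all inputs are present at the start, so we can consider the average $\bar O:=\frac1m\sum_{j=1}^mO_j^{\mathsf T}$ over the first $m$ of them. First, a small type-I error forces $\bar O$ to be exponentially concentrated near zero (Lemma~\ref{lem:concentration}). Next, such concentration improves the chain inequality (Lemma~\ref{lem:gain}). Finally, we use the improved inequality on the first $m$ uses and Lemma~\ref{lem:lift} on the others.

Both lemmas use the Gaussians $f_u(y):=e^{-m\mu(y-u)^2}$, where $\mu>0$. Along any vertical line,
\begin{align}\label{eq:gaussian}
f_u(y)=\sqrt{\frac m{4\pi\mu}}\int\exp\Bigl\{m\Bigl[\lambda(y-u)+\frac{\lambda^2}{4\mu}\Bigr]\Bigr\}\,d\Im\lambda.
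\end{align}
By \eqref{eq:hat}, $\widehat G^{\otimes m}e^{m\lambda\bar O}$ is the $m$th tensor power of the operator associated with $e^{\lambda O}G$. Thus Lemma~\ref{lem:chain} applies under the integral.

\subsection{Concentration of the input}

\begin{lemma}\label{lem:concentration}
Fix $0<\delta<1$ and $r>0$, and put $m=\lfloor\delta n\rfloor$. If $\Delta$ is sufficiently small and $n$ is sufficiently large, every parallel strategy satisfying \eqref{eq:errors} has
\begin{align}
\bigl\|\mathbf 1_{\{|\bar O|>r\}}\psi\bigr\|\le e^{-nE/5}.
\end{align}
\end{lemma}

\begin{proof}
Take $\mu=\theta/(8C_1)$, with $0<\theta\le\theta_0$ to be chosen, and let $|u|>r$. As in \eqref{eq:overlap},
\begin{align}
\langle\psi|f_u(\bar O)|\psi\rangle\le\sqrt\alpha+\bigl\|\Lambda^\theta\widehat V^{\otimes n}f_u(\bar O)\psi\bigr\|.
\end{align}
Lemma~\ref{lem:chain} and Proposition~\ref{prop:norms}(ii) give
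\begin{align}
\bigl\|\Lambda^\theta\widehat V^{\otimes n}e^{m\lambda\bar O}\psi\bigr\|
\le\exp\bigl[n\theta\Delta+C_1n\theta^2+m|\lambda|^2/(8\mu)\bigr].
\end{align}
Integrating \eqref{eq:gaussian} along $\Re\lambda=\mu u$, we obtain
\begin{align}
\bigl\|\Lambda^\theta\widehat V^{\otimes n}f_u(\bar O)\psi\bigr\|\le\sqrt2\exp\bigl[n\theta\Delta+C_1n\theta^2-m\mu r^2/2\bigr].
\end{align}
Fix $\theta$ so small that $C_1\theta^2\le\delta\mu r^2/4$. For small $\Delta$ and large $n$, the last bound is below $e^{-nE/2}$. Hence each eigenvalue $u$ of $\bar O$ with $|u|>r$ has probability at most $2e^{-nE/2}$ in $\psi$. There are at most $(m+1)^{d_A}$ eigenvalues.
\end{proof}

\subsection{The cost of concentration}

\begin{lemma}[Improved chain inequality]\label{lem:gain}
For every $K>0$ there are $r,\varepsilon>0$ such that the following holds for $0<\kappa,s\le\varepsilon$ and all sufficiently large $m$. Let $\psi\in R\otimes A^{\otimes m}$ be a unit vector with $\|\mathbf 1_{\{|\bar O|>r\}}\psi\|\le e^{-m\kappa}$. Let $T>0$ act on $R\otimes B^{\otimes m}$ and have pull-back $P$. Then, for $s/4\le\theta\le s$,
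\begin{align}
\bigl\|T^\theta\widehat G_s^{\otimes m}\psi\bigr\|\le e^{-Km\kappa\theta}\,\nn{G_s}\theta^m\,\langle\psi|P|\psi\rangle^\theta.
\end{align}
\end{lemma}

\begin{proof}
Rescale $T$ so that $\langle\psi|P|\psi\rangle=1$. Choose an admissible $G$ with $G(\theta)=G_s/\nn{G_s}\theta$, and for a function $f$ define
\begin{align}
\Psi_f(z):=T^z\,\widehat G(z)^{\otimes m}f(\bar O)\psi.
\end{align}
Lemma~\ref{lem:chain} gives $\|\Psi_1\|\le1$ on $\mathbb S$, and our task is to bound $\Psi_1(\theta)$. We first show that $\Psi_1$ is exponentially small on a short vertical segment.

Let $0<t_1\le1/4$ be small. As $b$ is analytic and not identically zero, we may assume $b(it)\ne0$ on $[t_1,2t_1]$. Choose $0<r\le t_1$ with $|b(it)|\ge5r$ on this interval, and put
\begin{align}
x_1:=\frac r{4C_0},\qquad\mathcal K:=x_1+i[t_1,2t_1],\qquad\mu:=\frac\kappa{r^2},\qquad
\varphi:=\sqrt{\frac{m\mu}\pi}\int_{-2r}^{2r}f_u\,du.
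\end{align}
We bound $\Psi_{1-\varphi}$ and $\Psi_\varphi$ separately on $\mathcal K$.

\emph{The part away from zero.} We have $0\le\varphi\le1$, and $1-\varphi\le e^{-m\kappa}$ on $[-r,r]$. By the assumption on $\psi$, it follows that $\|\Psi_{1-\varphi}\|\le2e^{-m\kappa}$ on the left line. Integrating \eqref{eq:gaussian} along the imaginary axis and using \eqref{eq:crude} gives $\|\Psi_{f_u}(x+it)\|\le2e^{m\mu C_0^2x^2}$. Thus $\|\Psi_{1-\varphi}\|\le e^{m\kappa+o(m)}$ on $\Re z=4x_1$. The three-lines theorem yields
\begin{align}\label{eq:outer-part}
\|\Psi_{1-\varphi}(z)\|\le e^{-m\kappa/2+o(m)}\qquad(\Re z=x_1).
\end{align}

\emph{The part near zero.} Let $z=x_1+it\in\mathcal K$ and $|u|\le2r$. Since $|b(z)-b(it)|\le r$, the number $b(z)-u$ has real part of modulus at least $2r$ and imaginary part of modulus at most $r$. Hence $\Re[(b(z)-u)^2]\ge3r^2$. In \eqref{eq:gaussian}, take $\lambda=\mu\nu$ with $\nu=-2(b(z)-u)+iy$ and $y\in\mathbb R$. By Lemma~\ref{lem:chain} and Proposition~\ref{prop:norms}(iii), the integrand for $\Psi_{f_u}(z)$ has norm at most
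\begin{align}
\exp\Bigl\{m\mu\Bigl[-\Re\bigl[(b(z)-u)^2\bigr]-\frac{y^2}4+C_{\mathcal K}|\nu|\bigl(\|G(z)-F(z)\|+\mu|\nu|\bigr)\Bigr]\Bigr\}.
\end{align}
By Proposition~\ref{prop:norms}(i), if $\varepsilon$ is small enough, the last term in the brackets is at most $r^2+y^2/8$. Therefore $\|\Psi_{f_u}(z)\|\le\sqrt2e^{-2m\kappa}$. Integrating over $u$ and adding \eqref{eq:outer-part}, we conclude that, for large $m$,
\begin{align}\label{eq:segment}
\ln\|\Psi_1(z)\|\le-m\kappa/3\qquad(z\in\mathcal K).
\end{align}

\emph{Propagation to $\theta$.} Consider the Green potential of the segment in the strip,
\begin{align}
U(z):=\int_{\mathcal K}\ln\Bigl|\frac{\sin\pi(z+\bar w)}{\sin\pi(z-w)}\Bigr|\,|dw|.
\end{align}
It is harmonic off $\mathcal K$ and vanishes on the boundary of $\mathbb S$. The Green function of the strip is at most that of the right half-plane, whose integral over the whole line $\Re w=x_1$ equals $2\pi\min\{\Re z,x_1\}$. Thus $U\le2\pi x_1$. If $\theta\le\varepsilon\le x_1$, then
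\begin{align}
U(\theta)=\frac12\int_{t_1}^{2t_1}\ln\Bigl(1+\frac{\sin2\pi\theta\,\sin2\pi x_1}{\sin^2\pi(x_1-\theta)+\sinh^2\pi t}\Bigr)dt\ge\frac{c\,\theta x_1}{t_1},
\end{align}
with an absolute constant $c$. The function $\ln\|\Psi_1\|$ is subharmonic and nonpositive. By \eqref{eq:segment} and the maximum principle on $\mathbb S\setminus\mathcal K$,
\begin{align}
\ln\|\Psi_1(\theta)\|\le-\frac{m\kappa}3\cdot\frac{U(\theta)}{2\pi x_1}\le-\frac{c}{6\pi t_1}\,m\kappa\theta.
\end{align}
Choosing $t_1\le c/(6\pi K)$ at the start proves the lemma.
\end{proof}

\subsection{Proof of the parallel converse}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
Fix a small $\delta\in(0,1/4]$, depending only on the channels. Let $K>0$ be arbitrary, and take $r$ from Lemma~\ref{lem:gain}. Suppose that parallel strategies satisfy \eqref{eq:errors} for infinitely many $n$. We may assume $E\ge\Delta^2/(4v)$, since otherwise there is nothing to prove. Put $m=\lfloor\delta n\rfloor$, $s=\Delta/v$, and $\kappa=E/5$. For small $\Delta$, Lemma~\ref{lem:concentration} supplies the hypothesis of Lemma~\ref{lem:gain}.

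Take $T$ from \eqref{eq:test}, and let $T'$ be its pull-back through the last $n-m$ uses. Apply Lemma~\ref{lem:lift} to these uses with $\xi=\widehat G_s^{\otimes m}\psi$. By \eqref{eq:right-inverse}, the resulting vector satisfies $(\widehat V^{\otimes n})^\dagger\xi'=\psi$, so \eqref{eq:overlap} applies. Bound $\|T'^\theta\xi\|$ by Lemma~\ref{lem:gain} when $\theta\in[s/4,s]$, and by Lemma~\ref{lem:chain} otherwise. Letting $n\to\infty$ gives
\begin{align}\label{eq:final-max}
\frac E2\le\sup_\theta\bigl[\Phi(\theta)-\delta K\kappa\theta\,\mathbf 1_{[s/4,s]}(\theta)\bigr],\qquad
\Phi(\theta):=\theta\Delta'-(1-\delta)h(\theta)+\delta\ln\nn{G_s}\theta.
\end{align}

For $\theta\le s/4$, convexity together with \eqref{eq:right-inverse} and \eqref{eq:quadratic} gives $\ln\nn{G_s}\theta\le Cs^2$. Hence $\Phi(\theta)\le\frac3{16}vs^2+C\delta s^2+O(s^3)\le vs^2/5$, provided that $\delta$ and $\Delta$ are small. For $\theta\ge s/4$, estimate \eqref{eq:quadratic} gives
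\begin{align}
\Phi(\theta)\le\frac{vs^2}4-(1-2\delta)v\Bigl(\theta-\frac s2\Bigr)^2+O(\theta^3+\theta\Delta^2).
\end{align}
The coefficient of $\theta^3$ here does not depend on $\theta_0$. If $\theta_0$ was chosen small enough, it follows that $\Phi(\theta)\le vs^2/5$ for $s\le\theta\le\theta_0$ and small $\Delta$. On $[s/4,s]$ we have $\Phi(\theta)\le vs^2/4+C\Delta^3$ and $\kappa\theta\ge c\Delta^3$. For small $\Delta$, \eqref{eq:final-max} therefore implies
\begin{align}
\frac E2\le\frac{\Delta^2}{4v}-(cK-C)\Delta^3,
\end{align}
where $c$ and $C$ do not depend on $K$. Since $K$ was arbitrary, the theorem follows.
\end{proof}

\section{Generic separation}\label{sec:generic}

Theorems~\ref{thm:achievability}, \ref{thm:converse}, and~\ref{thm:parallel} prove \eqref{eq:separation}--\eqref{eq:par} for every regular and detectable pair. We now show that these two conditions are typical. Measure refers to Lebesgue measure on the affine space of trace-preserving Choi pairs.

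\begin{theorem}[Generic advantage of adaptivity]\label{thm:generic}
Each of the following sets consists of regular and detectable pairs, up to a set of measure zero.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt]
\item The set of all channel pairs, when $2\le d_A\le d_B$ and $d_B\ge3$.
\item For any $d_A,d_B\ge2$, a sufficiently small neighborhood of any pair of constant channels whose output states have full rank and do not commute.
\end{enumerate}
Consequently, for almost every pair in these sets, the expansions \eqref{eq:ada} and \eqref{eq:par} hold, and there is $R_0<\Dreg$ such that $\Ea(R)>\Ep(R)$ for all $R_0<R<\Dreg$.
\end{theorem}

Regularity is handled by the algebraic method of~\cite{XF26}. Detectability is not an algebraic condition on the channels, because it involves $F'(0)$. We show that its failure imposes an algebraic equation on the gradient of $\Dreg$. If this equation held on a set of positive measure, differentiating it would contradict the symmetry of the Hessian.

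\subsection{The gradient at an undetectable pair}

The amortized formula $\Dreg(\N\|\M)=\sup_{\rho,\sigma}[D(\N(\rho)\|\M(\sigma))-D(\rho\|\sigma)]$ of~\cite{FFRS20}, in which the states include a reference, shows that $\Dreg$ is jointly convex. It is therefore continuous on pairs satisfying \ref{A1}. For fixed $\M$, write $f(J_\N):=\Dreg(\N\|\M)$.

For a regular pair, write
\begin{align}
\Theta:=\Omega(0)^\dagger\Omega'(0)=\Gamma+iZ,
\end{align}
with $\Gamma$ and $Z$ Hermitian. Differentiating $\Omega^\dagger\Omega=\tau$ along the left line gives $Z=-\frac12\frac d{dt}\tau(it)|_{t=0}$. Thus $Z$ is a traceless operator on $A$.

\begin{lemma}\label{lem:gradient}
For a regular pair, $\Gamma$ is a subgradient of $f$ at $J_\N$. If the pair is not detectable, then $\Theta J_\N\tau(0)$ is Hermitian and $Z\ne0$.
\end{lemma}

\begin{proof}
For admissible $G$, we have $\|\Omega G\|_2\le1$ on both lines. Hence $\|\Omega(\theta)\widetilde V\|_2\le\nn{\widetilde V}\theta$ for every matrix $\widetilde V$. Take $\widetilde V=\widetilde J^{1/2}$, where $\widetilde J$ is a Choi matrix so close to $J_\N$ that the new pair is regular. By \eqref{eq:D} and Theorem~\ref{thm:achievability}, applied to that pair, $\ln\nn{\widetilde V}\theta=\theta[f(\widetilde J)-f(J_\N)]+o(\theta)$. On the other hand, $\ln\|\Omega(\theta)\widetilde V\|_2=\theta\Tr\Gamma\widetilde J+O(\theta^2)$. Since $\Theta=-\tau(0)LV^{-1}$, Theorem~\ref{thm:curve}(ii) gives $\Tr\Gamma J_\N=0$. This proves the subgradient inequality locally, and hence globally by convexity.

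Suppose that $LV^\dagger$ is Hermitian. Then so are $\Theta J_\N\tau(0)=-\tau(0)LV^\dagger\tau(0)$ and $Y_0:=V^{-1}L$. Put $Y:=F^{-1}F'$. Differentiating the identities in Theorem~\ref{thm:curve}(i) shows that $Y$ is Hermitian on the right line, while on the left line
\begin{align}\label{eq:jacobi}
\rho Y-Y^\dagger\rho=iF^\dagger\Bigl(\frac d{dt}\tau(it)\Bigr)F,\qquad\Tr_BF(Y-Y^\dagger)F^\dagger=0.
\end{align}
Thus $\Tr(\rho Y-Y^\dagger\rho)(Y-Y^\dagger)=0$ on both lines. If $Z=0$, then $Y_0$ commutes with $\rho$ by \eqref{eq:jacobi}, so the same identity holds for $Y-Y_0$. It reads
\begin{align}
\Re\Tr\rho(Y-Y_0)^2=\|\rho^{1/2}(Y-Y_0)\|_2^2\qquad\text{on the boundary of }\mathbb S.
\end{align}
The left-hand side is therefore a nonnegative bounded harmonic function. It vanishes to second order at zero, so it vanishes identically by Hopf's lemma. Hence $Y\equiv Y_0$, and \eqref{eq:jacobi} makes $\tau$ constant. This contradicts Theorem~\ref{thm:curve}(iv).
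\end{proof}

\subsection{Proof of the generic separation}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\textbf{Regularity.} For $d_A,d_B\ge2$, conditions \ref{A1} and \ref{A3} hold outside a proper real algebraic set~\cite[Theorem~6.5]{XF26}. Write $J_\M^{-1}J_\N=\sum_{i,j}K_{ij}\otimes|i\rangle\langle j|$ and $K_0=\sum_iK_{ii}$. If \ref{A2} fails and $K_0$ is invertible, then $\mathcal S$ is invariant under every $K_0^{-1}K_{ij}$. So \ref{A2} holds whenever $K_0$ is invertible and the products of $2d_A-1$ of these matrices span all operators on $A$. This is a rank condition on a matrix whose entries are rational functions of the Choi pair. It is satisfied by the pair constructed in the proof of~\cite[Theorem~6.3(i)]{XF26}, for which $K_0=d_BI$ and the products of $2d_A-1$ blocks $K_{ij}$ span. Hence almost every pair is regular.

\medskip\noindent
\textbf{Part (i).} We first discard one more null set. Hermitian $q\times q$ matrices with kernel of dimension larger than $d_A$ form a set of dimension $q^2-(d_A+1)^2$. Choi matrices form a set of dimension $q^2-d_A^2$, and a Choi matrix $J$ is an affine function of $J-H\otimes I_B$ for any Hermitian $H$. Thus almost every $J$ satisfies
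\begin{align}\label{eq:corank}
\dim\ker(J-H\otimes I_B)\le d_A\qquad\text{for every Hermitian }H.
\end{align}

Fix $\M$ with $J_\M>0$, and represent $\nabla f$ by a Hermitian matrix with zero partial trace over $B$. Let $\mathcal B$ be the semialgebraic set of pairs $(J,\Gamma_0)$ for which there are Hermitian operators $H,Z,\tau$ on $A$ such that $\tau$ is a full-rank state, $Z$ is nonzero and traceless, and
\begin{align}\label{eq:bad}
\Theta J\tau=\tau J\Theta^\dagger,\qquad\Theta:=\Gamma+iZ,\quad\Gamma:=\Gamma_0+H.
\end{align}
By Lemma~\ref{lem:gradient} and Fubini's theorem, it suffices to show that $\{J:(J,\nabla f(J))\in\mathcal B\}$ has measure zero. Suppose that it does not.

Choose $(H,Z,\tau)$ as a semialgebraic function on $\mathcal B$. It is continuously differentiable on each cell of a finite partition of $\mathcal B$ into submanifolds~\cite[Chapters~6 and~7]{vdD98}. By Alexandrov's theorem, $\nabla f$ is differentiable almost everywhere, relative to its domain, with symmetric derivative~\cite[Theorem~13.51]{RW98}. Choose such a point $J$ that satisfies \eqref{eq:corank} and is a density point of the set corresponding to one cell. Extend the selection locally to a $C^1$ function. The two sides of \eqref{eq:bad} are then differentiable at $J$ and agree on a set of density one, so their derivatives agree. Write $\partial_a$ for the derivative in a Hermitian direction $a$ with $\Tr_Ba=0$. The form $\Tr a'\,\partial_a\Gamma$ is the Hessian of $f$, so it is symmetric in $a,a'$.

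We only use directions with $\partial_a\tau=\partial_aZ=0$. Using the value of $\tau$ at the chosen point, replace $J$ by $\tau^{1/2}J\tau^{1/2}$ and $\Theta$ by $\tau^{-1/2}\Theta\tau^{-1/2}$. This preserves the pairing and the condition $\Tr_Ba=0$. Equation \eqref{eq:bad} and its derivative become
\begin{align}\label{eq:linearized}
\Theta J=J\Theta^\dagger,\qquad[J,\partial_a\Gamma]=\Theta a-a\Theta^\dagger.
\end{align}
Let $\mathcal V$ be the space of Hermitian $q\times q$ matrices $\xi$ for which $a=i[\xi,J]$ satisfies $\Tr_Ba=0$, $\partial_a\tau=0$, and $\partial_aZ=0$. Each condition takes values in the traceless Hermitian operators on $A$, so
\begin{align}\label{eq:codim}
\operatorname{codim}\mathcal V\le3(d_A^2-1).
\end{align}
For $\xi,\eta\in\mathcal V$, with $a=i[\xi,J]$ and $a'=i[\eta,J]$, equation \eqref{eq:linearized} gives
\begin{align}
\Tr a'\,\partial_a\Gamma=\Tr\Theta J(\xi\eta+\eta\xi)-\Tr J(\eta\Gamma\xi+\xi\Gamma\eta)-i\Tr J(\eta Z\xi-\xi Z\eta).
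\end{align}
The first two terms are symmetric. Hence the alternating form $\omega(\xi,\eta):=\Im\Tr J\xi Z\eta$ vanishes on $\mathcal V$.

We compute the rank of $\omega$. By a simultaneous congruence, bring $J$ to the identity and $Z\otimes I_B$ to $\operatorname{diag}(z_1,\dots,z_q)$. The form splits into one symplectic plane for each pair $i<j$ with $z_i\ne z_j$, together with a kernel. The codimension of $\mathcal V$ is therefore at least the number $N$ of these pairs.

The number $k$ of nonzero $z_i$ lies in $[2d_B,q]$, because the original $Z$ was nonzero and traceless. By \eqref{eq:corank}, which is preserved by the replacement above, each nonzero value occurs at most $d_A$ times. Consequently
\begin{align}
N\ge k(q-k)+\tfrac12k(k-d_A)\ge d_B(2d_Ad_B-2d_B-d_A).
\end{align}
The second inequality holds because the middle expression is concave in $k$ and, for $d_A\le d_B$, is no larger at $k=2d_B$ than at $k=q$. If $d_A=2$ and $d_B\ge3$, then $N\ge12>9$. If $3\le d_A\le d_B$, then $N\ge d_A^2(2d_A-3)\ge3d_A^2$. Both cases contradict \eqref{eq:codim}.

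\medskip\noindent
\textbf{Part (ii).} Suppose that regular undetectable pairs converge to the constant channels with full-rank outputs $\rho_0,\sigma_0$. For a Hermitian $\xi$ on $B$, multiply the identity $\Theta J_\N\tau(0)=\tau(0)J_\N\Theta^\dagger$ by $\tau(0)^{-1}\otimes\xi$ and take the trace. This gives
\begin{align}\label{eq:rotation}
\bigl|\Tr\Gamma\,[I_A\otimes\xi,J_\N]\bigr|=2\bigl|\Tr(Z\otimes\xi)J_\N\bigr|.
\end{align}
By Theorem~\ref{thm:curve}(i), $FX$ is bounded on $\mathbb S$ in terms of the dimensions and $\|J_\M^{-1}\|$ alone. The same is true of $\tau$ on $|\Re z|<1/2$, so $Z$ stays bounded by Cauchy's estimate. As $\Tr Z=0$ and $J_\N\to I_A\otimes\rho_0$, the right-hand side of \eqref{eq:rotation} tends to zero. The subgradient inequality and continuity of $\Dreg$ then give
\begin{align}
D\bigl(\rho_0+i\varepsilon[\xi,\rho_0]\,\big\|\,\sigma_0\bigr)\ge D(\rho_0\|\sigma_0)
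\end{align}
for small $\varepsilon$ of either sign. Thus $\Tr[\xi,\rho_0]\ln\sigma_0=0$ for every $\xi$, and $\rho_0$ commutes with $\sigma_0$. For noncommuting outputs, all sufficiently close regular pairs are therefore detectable.
\end{proof}

\section{Conclusion}

For $2\le d_A\le d_B$ and $d_B\ge3$, we proved that adaptivity strictly improves the Hoeffding exponent of almost every channel pair, at all rates sufficiently close to and below the Stein rate. In these dimensions, the equivalence of parallel and adaptive strategies at and above the Stein rate typically ends exactly at that rate. The linear map that obstructs additivity in~\cite{XF26} makes the optimal input curve nonconstant, and this is the source of the parallel loss.

Three questions remain. For qubit-to-qubit channels and for $d_A>d_B$, we have established detectability only on an open set, although the parallel loss holds almost everywhere. We have also not determined the order of the gap, which lies between $\omega(\Delta^3)$ and $O(\Delta^{5/2})$. Finally, our method is local near the Stein rate, and it leaves open whether adaptivity improves the Chernoff exponent of a typical pair.

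\appendix
\section{Technical proofs}\label{app:stability}

We prove Proposition~\ref{prop:norms} by estimating the interpolation norm on functions that are close to $F$ but need not be admissible. Let $\mu_z$ be harmonic measure on the boundary of $\mathbb S$, seen from $z$, and put $\mu_*:=\mu_{1/4}$. For real $\theta$, its densities at height $t$ on the left and right lines are $\sin2\pi\theta/(\cosh2\pi t\mp\cos2\pi\theta)$. For $0<\theta\le1/4$, it follows that, up to absolute constant factors,
\begin{align}\label{eq:harmonic}
\frac{d\mu_\theta}{d\mu_*}\asymp\theta\Bigl(1+\frac1{\theta^2+t^2}\Bigr)\ \text{ on the left line},\qquad
\frac{d\mu_\theta}{d\mu_*}\asymp\theta\ \text{ on the right line}.
\end{align}

For a bounded holomorphic $G$, define its boundary violation $H$, a weight $\varpi$, and a Hilbert norm $|\cdot|$ by
\begin{align*}
&H:=\Tr_BGG^\dagger-I, &&\varpi:=\tau(it), &&|Y|:=\|\tau(it)^{1/2}Y\|_2 &&\text{on the left line},\\
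&H:=G^\dagger\Sigma^{-1}G-I, &&\varpi:=\rho, &&|Y|:=\|\Sigma^{-1/2}Y\rho^{1/2}\|_2 &&\text{on the right line}.
\end{align*}
These Hilbert norms are uniformly equivalent to $\|\cdot\|$. By Theorem~\ref{thm:curve}(i), on both lines
\begin{align}\label{eq:expand}
\Tr\varpi H=2\Re\Tr X(G-F)+|G-F|^2.
\end{align}

\subsection{A stability estimate}

\begin{lemma}\label{lem:stability}
Let $z\in\mathbb S$ and $\nu>0$ satisfy $\mu_z\ge\nu\mu_*$. Suppose that $\|G-F\|\le a\le1$ on $\mathbb S$ and $\|H\|\,d\mu_z\le a\nu\,d\mu_*$. Then
\begin{align}
\nn{G(z)}{\Re z}\le1+\frac12\int\Tr\varpi H\,d\mu_z+Ca^2\nu.
\end{align}
\end{lemma}

\begin{proof}
Let $\widetilde X$ be dual admissible. Write its boundary values measurably as in \eqref{eq:dual-balls}, and denote the state appearing there by $\widetilde\varpi$. Put $e:=\|\xi-\widetilde\varpi^{1/2}G\|_2$ on the left line and $e:=\|\xi-\Sigma^{-1/2}G\widetilde\varpi^{1/2}\|_2$ on the right line. Expanding the square gives
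\begin{align}\label{eq:square}
2\Re\Tr\widetilde XG\le2+\Tr\widetilde\varpi H-e^2.
\end{align}
Let $\bar e$ be the norm of $e$ in $L^2(\mu_*)$. We claim that $\widetilde\varpi-\varpi=O(\bar e+a)$ in $L^2(\mu_*)$.

The holomorphic function $Y:=\widetilde XF$ equals $F^\dagger\widetilde\varpi F+O(e+a)$ on the left line and $\widetilde\varpi+O(e+a)$ on the right line. Its anti-Hermitian part is thus $O(\bar e+a)$ in $L^2(\mu_*)$. Since $\int\Tr(Y-Y(1/4))^2d\mu_*=0$, the Hermitian and anti-Hermitian parts of $Y-Y(1/4)$ have equal $L^2$ norms. So $Y$ is within $O(\bar e+a)$ of a constant Hermitian matrix $\rho'$.

It follows that $\Tr\rho'=1+O(\bar e+a)$. It also follows that, in $L^2$ on the left line, $(F^{-1})^\dagger\rho'F^{-1}$ is within $O(\bar e+a)$ of the operators acting trivially on $B$. By Theorem~\ref{thm:curve}(iii), this last distance plus the modulus of the trace is a norm on Hermitian matrices. Applying it to $\rho'-\rho$ gives $\rho'-\rho=O(\bar e+a)$, and the claim follows.

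Integrate \eqref{eq:square} against $\mu_z$. The hypotheses and the claim yield
\begin{align}
2\Re\Tr\widetilde X(z)G(z)\le2+\int\Tr\varpi H\,d\mu_z+Ca\nu(\bar e+a)-\nu\bar e^2.
\end{align}
The last two terms sum to at most $Ca^2\nu$. Now use \eqref{eq:duality}.
\end{proof}

\subsection{Proof of the norm estimates}

\begin{proof}[Proof of Proposition~\ref{prop:norms}]
\emph{Part (i).} Write $F(z)=V+zL+z^2F_2+O(z^3)$ and $Q:=\Tr_BLL^\dagger$, so that $v=\Tr\tau(0)Q$. The second-order term of $\Tr_BFF^\dagger=I$ gives $\Tr_B(F_2V^\dagger+VF_2^\dagger)=Q$. Put $r:=s-\theta$ and
\begin{align}\label{eq:trial}
G(z):=F(z)+[G_s-F(\theta)]+\frac{r^2-\theta^2}{2\theta}\cdot\frac{z-\theta}{1+z}\,QV.
\end{align}
Then $G(\theta)=G_s$ and $\|G-F\|=O(\theta)$. Regard the ratio $s/\theta\in[0,4]$ as a parameter. To second order in $(t,\theta)$,
\begin{align}
G(it)=V+(it+r)L-(t^2+\theta^2)F_2+(it-\theta)\frac{r^2-\theta^2}{2\theta}QV.
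\end{align}
To the same order, its violation is $(t^2+r^2)Q-(t^2+\theta^2)Q-(r^2-\theta^2)Q=0$. The violation is smooth in $(t,\theta)$ and vanishes identically at $\theta=0$. Hence
\begin{align}\label{eq:violation}
\|H(it)\|\le C\theta\min\{1,t^2+\theta^2\}.
\end{align}
By \eqref{eq:harmonic}, Lemma~\ref{lem:stability} applies at $z=\theta$ with $\nu=c\theta$ and $a=C\theta$. Together with \eqref{eq:expand}, it gives
\begin{align}\label{eq:two-terms}
\nn{G_s}\theta\le1+\Re\Tr X(\theta)[G_s-F(\theta)]+\frac12\int|G-F|^2d\mu_\theta+O(\theta^3).
\end{align}

We have $G_s-F(\theta)=rL-\theta^2F_2+O(\theta^3)$ and $\Re\Tr X(0)F_2=v/2$. Moreover, $\Tr X(it)L=\Tr\tau(it)LF(it)^\dagger=-itv+O(t^2)$, so analyticity gives $\Tr X(\theta)L=-\theta v+O(\theta^2)$. The linear term in \eqref{eq:two-terms} is therefore $-r\theta v-\theta^2v/2+O(\theta^3)$.

On the left line, $|G-F|^2$ and its first two derivatives in $t$ are $O(\theta^2)$, and its value at $t=0$ is $r^2v+O(\theta^3)$. The measure $\mu_\theta$ is even in $t$, gives mass $2\theta$ to the right line, and satisfies $\int t^2d\mu_\theta=O(\theta)$. The integral in \eqref{eq:two-terms} is thus $r^2v+O(\theta^3)$. Since $r^2/2-r\theta-\theta^2/2=\theta^2-2s\theta+s^2/2$, we obtain \eqref{eq:quadratic}.

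Now let $G$ be admissible with $G(\theta)=G_s/\nn{G_s}\theta$. As $X$ is dual admissible, the preceding calculation shows that both $\Re\Tr X(\theta)G_s$ and $\nn{G_s}\theta$ equal $1+O(\theta^2)$. The violation of $G$ is nonpositive, so \eqref{eq:expand} gives
\begin{align}
\int|G-F|^2d\mu_\theta\le2-2\Re\Tr X(\theta)G(\theta)=O(\theta^2).
\end{align}
By \eqref{eq:harmonic}, $\int\|G-F\|^2d\mu_*=O(\theta)$, which implies the locally uniform convergence.

\emph{Part (ii).} If $|\lambda|\ge c\theta$, the claim follows from \eqref{eq:crude} and part (i) with $s=0$. Otherwise, let $G^0$ be the function \eqref{eq:trial} for $s=0$, and put
\begin{align}
G(z):=e^{\lambda(z)O}G^0(z),\qquad\lambda(z):=i\Im\lambda+\frac{\tan z}{\tan\theta}\Re\lambda.
\end{align}
The factor $e^{\lambda(z)O}$ is unitary on the left line, so \eqref{eq:violation} still holds. Lemma~\ref{lem:stability} applies with $\nu=c\theta$ and $a=C(\theta+|\lambda|/\theta)$. The left line contributes $O(\theta^2)$ to the integral. On the right line, \eqref{eq:expand} gives $\frac12\Tr\varpi H=\Re(\lambda(z)b(z))+O(\theta+a^2)$. The harmonic function $\Re(\lambda(z)b(z))$ vanishes on the left line. Hence
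\begin{align}
\nn{e^{\lambda O}V}\theta\le1+\Re\bigl(\lambda b(\theta)\bigr)+O(\theta^2+\theta a^2).
\end{align}
Since $b(\theta)=O(\theta)$, this proves (ii).

\emph{Part (iii).} For $z\in\mathcal K$, the measures $\mu_z$ and $\mu_*$ are uniformly comparable. Apply Lemma~\ref{lem:stability} and \eqref{eq:expand} to $F+Y$, where $Y$ is a small constant matrix. Using also the dual admissibility of $X$, we get
\begin{align}
0\le\nn{F(z)+Y}{\Re z}-1-\Re\Tr X(z)Y\le C_{\mathcal K}\|Y\|^2.
\end{align}
After increasing $C_{\mathcal K}$, this holds for all $Y$. The middle expression is convex in $Y$, so its Lipschitz constant on the ball of radius $a$ is $O_{\mathcal K}(a)$. Compare its values at $Y=G(z)-F(z)$ and $Y=e^{\lambda O}G(z)-F(z)$. Since $\nn{G(z)}{\Re z}\le1$ and $\Tr X(z)OF(z)=b(z)$, this proves (iii) for $|\lambda|\le1$. For $|\lambda|>1$, it follows from \eqref{eq:crude}.
\end{proof}

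\end{document}
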